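# ALGEBRAIC COMPLETION OF GENERIC TENSORS FROM FIBERS IN A MODE OF DOMINANT RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor of low multilinear rank that is observed through fibers in one mode can be completed by linear algebra if its unfoldings contain suitable fully observed submatrices. We ask whether uniqueness of the completion is by itself enough for an algebraic algorithm. All results concern noiseless generic tensors. Suppose that the fiber-mode rank $R_3$ of a third-order tensor is at least as large as both other ranks, and larger than one of them. For fixed ranks, we give an algorithm that decides uniqueness for every mask and computes the completion whenever it is unique, with linearly many rational operations. If $R_3$ exceeds both other ranks, every connected mask with $6R_1R_2R_3+3$ fibers in distinct rows and columns gives uniqueness. A second algorithm, for tensors of any order, reduces the problem to rank-one completion. Its cost is also polynomial in the ranks, provided that the fiber-mode rank is a fixed fraction of the product of the others, the others exceed a constant, and the mask contains polynomially many fibers with no index in common. Finally, under the Shub–Smale hypothesis on factorials, no rational algorithm of polynomial cost completes generic rank-two matrices from all masks that determine them.

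**Key words.** tensor, multilinear singular value decomposition, completion, fiber sampling, uniqueness, algebraic algorithm.

## 1. Introduction.

The multilinear singular value decomposition (MLSVD) represents a tensor by a small core and one subspace per mode [3]. For a complete tensor it follows from a few matrix factorizations. When data are missing, one usually resorts to nonconvex optimization or to convex relaxation.

Sørensen, Hendrikx and De Lathauwer [16] showed that an algebraic computation remains possible when the observations are whole fibers in one mode, such as time series recorded for some combinations of two experimental factors. Their method recovers each of the other two subspaces from fully observed submatrices of the corresponding unfolding. These submatrices must have the rank of the unfolding, so some slices must contain at least that many observed fibers. Related methods exist for the canonical polyadic decomposition [6, 15] and for tensor trains [14].

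These results give sufficient conditions. A separate literature studies which observation patterns identify a generic subspace, matrix or tensor [1, 4, 8, 11, 13], but identifiability does not in general come with an efficient algorithm. This leaves a basic question about fiber-wise observation: *if the observed fibers determine the tensor, can it be computed algebraically?*

Our contributions, all for noiseless generic tensors, are the following.

- **Uniqueness implies an algebraic algorithm.** Let $R_3\ge\max(R_1,R_2)$ and $R_3>\min(R_1,R_2)$. A mask determines the tensor if and only if it is connected and contains one of finitely many seed masks (Theorem 3.6). For fixed ranks, every such mask is completed in linear time (Theorem 4.1). The constant is very large. The hypothesis covers the rank $(20,7,20)$ used for traffic data in [16], but not three equal ranks.
- **Two fibers per slice can suffice.** If $R_3>\max(R_1,R_2)$ and the mask has $6R_1R_2R_3+3$ fibers in distinct rows and columns, then connectivity is necessary and sufficient for uniqueness. A long path is such a mask. For $R_1,R_2\ge3$, it has none of the submatrices required in [16].
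- **An explicit algorithm for any order.** For a sufficiently large fiber-mode rank and sufficiently many fibers with no index in common, linear algebra reduces the problem to rank-one completion on the same mask (Theorem 4.3). Corollary 4.4 gives the regime, described in the abstract, in which the cost is polynomial in the ranks.
- **Single entries behave differently.** Under the Shub–Smale hypothesis, the first result fails for rank-two matrices, even if polynomially many rational operations are allowed (Theorem 5.1).

Section 2 defines the problem. Uniqueness conditions are derived in section 3 and algorithms in section 4. Section 5 contains the lower bound.

**Notation.** We work over $\mathbb C$. A tuple is *generic over* a countable subfield $F$ if its entries are algebraically independent over $F$, and *generic* if this holds for $F=\mathbb Q$. A tuple drawn from an absolutely continuous real or complex distribution is generic with probability one. The algebraic closure of $F$ is $\bar F$, and $*$ is the element-wise product.

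We use three standard facts. A polynomial identity over $F$ that holds at a tuple generic over $F$ holds everywhere. Two such tuples of equal length are related by an automorphism of $\mathbb C$ that fixes $F$. A number fixed by all these automorphisms lies in $F$.

## 2. Multilinear rank and determining masks.

Let $2\le R_1\le I$, $2\le R_2\le J$ and $R_3\le\min(K,R_1R_2)$. The $I\times J\times K$ tensors
$$\mathcal X=\mathcal G\cdot_1\mathbf A\cdot_2\mathbf B\cdot_3\mathbf C,\qquad \mathcal G\in\mathbb C^{R_1\times R_2\times R_3},\tag{2.1}$$
form an irreducible variety $\mathscr T$ defined over $\mathbb Q$. The MLSVD follows from any Tucker factorization (2.1) by orthonormalizing the factors and decomposing the small core. It therefore suffices to compute (2.1).

A tensor is *generic* if it has a factorization with generic parameters. Equivalently, it lies in $\mathscr T$ and its entries have transcendence degree $\dim\mathscr T$.

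The mask is the set $E$ of pairs $(i,j)$ for which the mode-3 fiber $x_{ij}$ is observed. We view it as a bipartite graph on all $I$ rows and $J$ columns. A *completion* is an element of $\mathscr T$ with the observed fibers. The mask is *determining* if a generic tensor is its own only completion. This does not depend on which generic tensor is chosen. Everything in this section applies equally to higher orders.

**Lemma 2.1.**

(a) *If the observed entries of a generic tensor have transcendence degree $\dim\mathscr T$, then every completion is generic and is algebraic over these entries.*

(b) *A mask is determining if and only if no two distinct generic tensors agree on it. In that case each entry of a generic tensor is a fixed rational function over $\mathbb Q$ of the observed entries.*

*Proof.* (a) The entries of a completion include the observed ones and have transcendence degree at most $\dim\mathscr T$.

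(b) Necessity is clear. Suppose that no two distinct generic tensors agree on $E$. An automorphism that fixes the observed entries maps $\mathcal X$ to a generic completion, so it fixes $\mathcal X$. Hence all entries lie in the field generated by the observed ones. By conjugation, the same formulas hold for every generic tensor. Part (a) now shows that every completion is generic, and thus equal to $\mathcal X$. ∎

We may assume that $K=R_3$. Indeed, truncate each fiber to its first $R_3$ coordinates. The result is generic, and the truncation is invertible on the fiber space. A second completion of the truncated tensor therefore lifts to a second completion of $\mathcal X$. Conversely, let the truncated tensor be uniquely completable. Then the Kronecker products of factor rows at the observed positions span $\mathbb C^{R_1R_2}$, since otherwise the core could be changed. So the observed fibers span the fiber space. Every completion has this same fiber space and is fixed by its truncation.

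With $U=\mathbb C^{R_1}$ and $V=\mathbb C^{R_2}$, the model becomes
$$x_{ij}=G(a_i,b_j),\qquad G:U\times V\to\mathbb C^{R_3}\ \text{bilinear},\tag{2.2}$$
where $a_i$ and $b_j$ are the factor rows. If the mode-1 and mode-2 ranks are exactly $R_1$ and $R_2$, this factorization is unique up to changes of basis in $U$ and $V$.

## 3. Fiber-wise completion: conditions for uniqueness.

In this section and in subsection 4.1 we assume
$$R_3\ge R_1,\qquad R_3>R_2.\tag{3.1}$$
Up to exchanging the first two modes, this is the hypothesis stated in the introduction. For generic parameters, the maps $G(a_i,\cdot)$ and $G(\cdot,b_j)$ are injective. Thus $G$ and one factor row fix all factor rows in its connected component, through one linear system per vertex. We call this *propagation*. The difficulty is that $G$ is unknown.

A *seed* is a connected subgraph with at least $R_1$ rows and $R_2$ columns that is determining for the subtensor on its own rows and columns.

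**Lemma 3.1.** *A determining mask is connected. A connected mask that contains a seed is determining.*

*Proof.* In a disconnected mask, some row $i$ and column $j$ lie in different components. In the component of $i$, multiply the $a$'s by $2$ and the $b$'s by $1/2$. This preserves the data and changes $x_{ij}$.

If $E$ contains a seed, every completion agrees with $\mathcal X$ on the subtensor of the seed. This subtensor has mode ranks $R_1$ and $R_2$. After a change of bases, the completion has the same core and the same factor rows on the seed. Propagation gives the other rows. ∎

### 3.1. Trees that determine the core.

We first show that the subspaces $G(a,V)$ identify $G$ up to a change of basis.

**Lemma 3.2.** *Let $G$ be generic and let $H:U\times V\to\mathbb C^{R_3}$ be bilinear. If $\operatorname{rank}[\,G(a,\cdot)\ \ H(a,\cdot)\,]\le R_2$ for all $a$, then $H(a,b)=G(a,Mb)$ for a constant matrix $M$.*

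*Proof.* For $a\ne0$, the map $G\mapsto G(a,\cdot)$ is onto the $R_3\times R_2$ matrices. The noninjective matrices have codimension $R_3-R_2+1\ge2$. Hence, for generic $G$, the set $Z\subset\mathbb P(U)$ on which $G(a,\cdot)$ is not injective is empty or has codimension at least two.

Outside $Z$, there is a unique $M(a)$ with $H(a,\cdot)=G(a,\cdot)M(a)$. It is homogeneous of degree zero, and it is regular by Cramer's rule. A rational function on projective space with no poles in codimension one is constant. ∎

Let $T$ be a subtree of $E$. A *hook* for $T$ is a path $j',i,j$ in $E$ such that the row $i$ and the column $j$ are outside $T$, while the column $j'$ is in $T$ or adjacent to a row of $T$. To add the hook, first attach $j'$ to $T$ by one edge if necessary, and then add the edges $ij'$ and $ij$. The result is again a tree. Put $P=R_1R_2R_3$.

**Proposition 3.3.** *A tree obtained from a single column $j_0$ by adding $P+1$ hooks is a seed.*

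*Proof.* The first $P$ hooks will leave finitely many completions, and the last will remove the false ones.

*Step 1.* A *motion* of a tree $T$ is a tuple $(\dot G,\dot a_i,\dot b_j)$ satisfying
$$\dot G(a_i,b_j)+G(\dot a_i,b_j)+G(a_i,\dot b_j)=0\qquad(ij\in T).\tag{3.2}$$
It is *trivial* if, for some matrices $L$ and $M$,
$$\dot a_i=La_i,\qquad \dot b_j=Mb_j,\qquad \dot G=-G(L\cdot,\cdot)-G(\cdot,M\cdot).$$
By injectivity, a motion is fixed by $\dot G$ and its value at any one vertex. Using $(\dot G,\dot b_{j_0})$, we identify the motions with a subspace $\mathcal M(T)\subseteq\mathbb C^{P+R_2}$. These subspaces decrease as $T$ grows. They all contain the same space $\mathcal M_0$ of trivial motions, and $\dim\mathcal M_0\ge R_2$.

We claim that if a hook $j',i,j$ does not decrease $\mathcal M(T)$, then $\mathcal M(T)=\mathcal M_0$. Let $T'$ be $T$ with $j'$ attached, and let $F$ be the field generated by $G$ and the factor rows on $T'$. The pair $(a_i,b_j)$ is generic over $F$. The motions of $T'$ have a basis defined over $F$. Take one of its elements. By assumption, it extends to $i$ and $j$.

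Equation (3.2) on $ij'$ gives
$$\dot G(a_i,b_{j'})+G(a_i,\dot b_{j'})\in G(U,b_{j'}).$$
By genericity this holds with any $a\in U$ in place of $a_i$. Hence $\dot a_i=La_i$ for a matrix $L$ over $F$.

Put $H=\dot G+G(L\cdot,\cdot)$. Equation (3.2) on $ij$ gives $H(a_i,b_j)\in G(a_i,V)$. Genericity of $b_j$ yields $H(a_i,V)\subseteq G(a_i,V)$, and genericity of $a_i$ yields the hypothesis of Lemma 3.2. So $H=-G(\cdot,M\cdot)$ for some $M$. Subtracting the trivial motion defined by $L,M$ leaves a motion with $\dot G=0$ and $\dot a_i=0$, which is zero. This proves the claim.

Since $\mathcal M_0$ has codimension at most $P$, all motions are trivial after $P$ hooks.

*Step 2.* Now let $j',i,j$ be the last hook, with $T'$ and $F$ defined as above. The tree $T'$ has at least $P$ rows and $P$ columns, and all its motions are trivial. For its subtensor, the Jacobian of the observed entries therefore has the same kernel as the Jacobian of all entries. So Lemma 2.1(a) applies to this subtensor.

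Let $G',a',b'$ factorize any completion on the final tree. Its subtensor on $T'$ is generic and defined over $\bar F$. After a change of bases, $G'$ and the primed rows on $T'$ are defined over $\bar F$.

The equation $G(a_i,b_{j'})=G'(a_i',b'_{j'})$ and the genericity of $a_i$ over $\bar F$ give
$$G(U,b_{j'})\subseteq G'(U,b'_{j'}).$$
The left side has dimension $R_1$, so equality holds and $G'(\cdot,b'_{j'})$ is injective. Thus $a_i'=La_i$ for an invertible $L$ over $\bar F$. Absorbing $L$ in $G'$, we may assume that $a_i'=a_i$.

The edge $ij$ now gives $G(a_i,b_j)\in G'(a_i,V)$. Since $b_j$ is generic over $\bar F(a_i)$, we get $G(a_i,V)\subseteq G'(a_i,V)$, with equality by dimension. Genericity of $a_i$ and Lemma 3.2 give $G'=G(\cdot,M\cdot)$, with $M$ invertible. After absorbing $M$, we have $G'=G$ and $a'_i=a_i$. Propagation finishes the proof. ∎

### 3.2. General masks.

Let $E$ be connected. Start from any column and add hooks until there are $P+1$ of them or none is available. In the second case, let $S$ be the vertex set of the final tree, so that $|S|\le3P+1$.

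**Lemma 3.4.** *If no hook is available, every row outside $S$ has degree one or has all its neighbors in $S$.*

*Proof.* Let $C$ be the set of columns that are in $S$ or adjacent to a row of $S$. Let $i\notin S$ be a row of degree at least two with a neighbor in $C$. Suppose that $i$ has a neighbor $j\notin S$. If $i$ has another neighbor $j'\in C$, then $j',i,j$ is a hook. Otherwise $j\in C$ and $i$ has a neighbor $j''\notin C$, so $j,i,j''$ is a hook. Hence all neighbors of $i$ lie in $S$.

It follows that every path of length two starting in $C$ ends in $C$. By connectivity, $C$ contains all columns, and the conclusion holds for every row outside $S$. ∎

Each component of $E-S$ is therefore a single row, or a column with some pendant rows. We reduce the mask in two steps.

1. At each column outside $S$, keep $R_1$ pendant rows, or all of them if there are fewer.
2. Classify the resulting components by their kind (row or column), their neighbors in $S$, and their number of pendant rows. Keep $t=P+R_3|S|+1$ components of each type, or all of them if there are fewer.

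The reduced mask $E_0$ is connected. There are at most $(R_1+2)2^{|S|}$ types, so its size is bounded in terms of the ranks. It has at least $R_1$ rows and $R_2$ columns, since at least that many remain whenever a row or a column is deleted.

**Proposition 3.5.** *If $E$ is determining, then $E_0$ is a seed.*

*Proof.* Let $G',a',b'$ reproduce the data of generic $G,a,b$ on $E_0$. Choose the true factor rows on the deleted vertices to be generic over all these numbers. It suffices to extend the primed factorization to a completion on $E$.

Let $F_0$ be generated by $G$ and the true rows on $S$. Let $F$ be obtained by adjoining $G'$ and the primed rows on $S$. The transcendence degree of $F$ over $F_0$ is less than $t$. The true rows on any $t$ kept components are jointly generic over $F_0$. At least one of these components thus has true rows that are generic over $F$, since otherwise their joint transcendence degree would drop by at least $t$.

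For a component deleted in step 2, take such a kept component of the same type. An automorphism fixing $F$ maps its true rows to those of the deleted component. The images of its primed rows then satisfy all equations of the deleted component.

Finally, consider a row deleted in step 1, pendant at column $j$. The $R_1$ pendant rows kept at $j$ in that step span $U$, so $G(U,b_j)\subseteq G'(U,b_j')$. The equation of the deleted row is therefore solvable. ∎

**Theorem 3.6.** *Let the ranks satisfy (3.1), and let $P=R_1R_2R_3$.*

(a) *There is a number $c$, depending only on the ranks, such that a mask is determining if and only if it is connected and contains a seed with at most $c$ vertices.*

(b) *A connected mask is determining if it contains a matching of $3P+2$ edges whose rows have degree at least two.*

(c) *If $R_3>\max(R_1,R_2)$, a mask with a matching of $6P+3$ edges is determining if and only if it is connected.*

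*Proof.* Part (a) combines Lemma 3.1 with Propositions 3.3 and 3.5.

For (b), suppose that the construction stops early. By Lemma 3.4, every edge of the matching meets $S$. This contradicts $|S|\le3P+1$.

For (c), every edge of a connected mask has an endpoint of degree at least two. For at least $3P+2$ matching edges, this endpoint is on the same side. Exchange the first two modes if necessary and apply (b). ∎

The strict inequality in (c) is necessary. Let $R_3\le R_1$, observe the first row completely, and give every other row one fiber. Such masks are connected and can have arbitrarily large matchings. If $R_3<R_1$, the other factor rows are undetermined. If $R_3=R_1$, one can perturb $G$ while keeping $G(a_1,\cdot)$ fixed, and then solve again for the other $a_i$. This gives $(R_1-1)R_2R_3$ free parameters, of which changes of basis account for only $(R_1-1)R_1$.

The matching size in (c) has the right order for rank $(R,R,R+1)$. There $\dim\mathscr T=R(I+J)+R^3-R^2$, while a spanning path supplies $(R+1)(I+J-1)$ numbers. A determining path thus needs $I+J>R^3-R^2$.

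## 4. Fiber-wise completion: algebraic algorithms.

### 4.1. A method for every determining mask.

*Derivation.* For fixed ranks, section 3 produces only finitely many trees and reduced masks, up to relabeling. By Lemma 2.1(b), each one that is a seed has rational formulas for its missing entries. Elimination theory determines the seeds and their formulas. This table is computed once for the given ranks and does not depend on $I,J,K$ or the data.

**Algorithm 4.1** Seed method.

1. If $E$ is disconnected, report that it is not determining.
2. Construct a tree with $P+1$ hooks or, if the construction stops early, the reduced mask $E_0$.
3. If the table shows that this subgraph is not a seed, report that $E$ is not determining.
4. Complete the subtensor of the seed. Use any $R_1\times R_2$ block of its fibers as the core, with unit vectors as the corresponding factor rows.
5. Propagate along a spanning tree of $E$. Obtain $\mathbf C$ from $R_3$ independent observed fibers.

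**Theorem 4.1.** *Fix ranks satisfying (3.1). For every mask $E$, Algorithm 4.1 decides whether $E$ is determining. If it is, the algorithm returns a Tucker factorization of every generic tensor. It uses $O(|E|+I+J+K)$ graph operations, zero tests and rational operations.*

*Proof.* The decision is correct by Lemma 3.1 and Propositions 3.3 and 3.5. The core in step 4 equals $G$ up to changes of basis, so propagation applies. Each of the at most $P+1$ hook searches takes linear time, as does the reduction. Steps 3 and 4 have constant cost. Step 5 solves one system of constant size per vertex and per row of $\mathbf C$, after one pass through the truncated fibers. ∎

*Discussion.* No algorithm can recover generic tensors from more masks. However, the table is far too large for practical use. The next method needs no table.

### 4.2. A fiber lengthening method for any order.

Let the order be $N=d+1\ge3$, with $R_1,\dots,R_d\ge2$. Put $\Pi=R_1\cdots R_d$ and $Q=R_N\le\Pi$. After truncation, the fiber at position $e=(i_1,\dots,i_d)$ is
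$$x_e=G s_e,\qquad s_e=a^{(1)}_{i_1}\otimes\cdots\otimes a^{(d)}_{i_d},\qquad G\in\mathbb C^{Q\times\Pi}.$$

The incidence vector of $e$ lies in $\mathbb Z^{I_1+\dots+I_d}$ and has ones at the $d$ indices of $e$. Call $E$ *generating* if the incidence vector of every position is an integer combination of observed ones. This is the criterion for unique completion of generic complex rank-one tensors (cf. [4, 5]). For $d=2$ it means that $E$ is connected.

*Derivation.* The idea is to reconstruct the $\Pi-Q$ coordinates that $G$ discards. Let $\mathcal B_k$ be the space of polynomials in $d$ vector variables that are homogeneous of degree $k$ in each. Its dimension is
$$\beta_k=\prod_{n=1}^d\binom{R_n+k-1}{k}.$$
The rows of $G$ are generic forms $g=(g_1,\dots,g_Q)$ in $\mathcal B_1$. Choose $k\ge2$ with
$$\binom{Q+k-2}{k}>\beta_k.\tag{4.1}$$
Comparing degrees in $k$ shows that this is possible if $Q\ge3+\sum_{n\le d}(R_n-1)$.

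Let $\mathcal I$ and $\mathcal A\subseteq\mathcal B_k$ be the kernel and image of the substitution $f\mapsto f(g)$ on forms of degree $k$ in $z_1,\dots,z_Q$. Let $\mathcal J\subseteq\mathcal B_{k-1}$ be spanned by the polynomials $(\partial_qf)(g)$, for $f\in\mathcal I$ and $1\le q\le Q$. Part (a) below is a counterpart, in a single degree, of the classical fact that the partial derivatives of a hypersurface equation lie in its conductor.

**Lemma 4.2.** *For generic $g$, and under (4.1):*

(a) *$h\ell\in\mathcal A$ for all $h\in\mathcal J$ and $\ell\in\mathcal B_1$;*

(b) *$\mathcal J\ne0$, and its elements have no common nonconstant factor.*

*Proof.* (a) The rank of the substitution is constant near the generic point $g$. Hence $f\in\mathcal I$ extends to an analytic family of forms $f_t$ with $f_t(g_1,\dots,g_q+t\ell,\dots,g_Q)=0$. Differentiation at $t=0$ gives $\ell\,(\partial_qf)(g)=-\dot f(g)\in\mathcal A$.

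(b) Let $\mathcal J_r\subseteq\mathcal J$ be defined in the same way from the $Q-1$ forms other than $g_r$. By (4.1), these satisfy a relation of degree $k$. Take a nonzero homogeneous relation $f$ of least degree $k_0$. Then $(\partial_qf)(g)\ne0$ for some $q$, and the relation $z_q^{k-k_0}f$ shows that $\mathcal J_r\ne0$.

Suppose that an irreducible polynomial $\delta$, normalized to have a coefficient equal to one, divides all of $\mathcal J$. The space $\mathcal J_r$ is defined over the field $F_r$ generated by the coefficients of the $g_q$ with $q\ne r$. So the coefficients of $\delta$ lie in $\bigcap_r\bar F_r$. By algebraic independence, this field is $\bar{\mathbb Q}$. By conjugation, $\delta$ divides $\mathcal J(g)$ for *every* generic $g$.

Apply this to $g\circ\gamma$, where $\gamma\in\prod_n GL_{R_n}(\mathbb Q)$. It follows that every $h\in\mathcal J(g)$ vanishes on $\gamma\{\delta=0\}$. As all $R_n\ge2$, the hypersurface $\{\delta=0\}$ contains a point whose $d$ vector components are nonzero. The images of this point under the $\gamma$ are Zariski dense. Hence $\mathcal J=0$, a contradiction. ∎

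Lemma 4.2 turns the search for the discarded coordinates into a linear system, which is step 2 below. Differentiating polynomials fitted to data also occurs in [17]. Steps 3 and 4 adapt the Lie algebra method of [2].

**Algorithm 4.2** Fiber lengthening method. (If $Q=\Pi$, set $y_e=x_e$ and start at step 3.)

1. Compute the forms of degree $k$ that vanish at all observed $x_e$. Evaluate their partial derivatives, and all forms of degree $k$, at the $x_e$. This gives subspaces $\mathcal J|_E$ and $\mathcal A|_E$ of $\mathbb C^E$.
2. Compute $\mathcal L=\{w\in\mathbb C^E:\ w*h\in\mathcal A|_E\text{ for all }h\in\mathcal J|_E\}$. Let $y_e$ list the values at $e$ of a basis of $\mathcal L$.
3. Compute the quadratic forms $q$ that vanish at all $y_e$. Compute the space $\mathfrak g$ of matrices $\Phi$ with $\nabla q(y_e)^{\mathrm T}\Phi y_e=0$ for all these $q$ and all $e\in E$.
4. Diagonalize a random element of $\mathfrak g$. In its eigenbasis, read off the factor rows up to scale.
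5. Find the scales by rank-one completion. Solve linear systems for the core and the last factor matrix.

**Theorem 4.3.** *Let $k\ge2$ satisfy (4.1), or let $Q=\Pi$ and $k=2$. Suppose that $E$ contains $\beta_{2k-1}$ positions, no two of which share an index. Then $E$ is determining if and only if it is generating. In that case, Algorithm 4.2 returns a Tucker factorization of every generic tensor, with probability one over step 4. It uses one $\Pi\times\Pi$ eigenvalue decomposition and a number of further operations that is polynomial in $|E|$, $I_1+\dots+I_N$ and $Q^k$.*

*Proof.* If $E$ is not generating, some character $\mathbb Z^{I_1+\dots+I_d}\to\mathbb C^*$ is trivial on the observed incidence vectors but not on all incidence vectors. Rescaling the factor rows by this character gives a second completion.

Now let $E$ be generating. The disjoint positions give $\beta_{2k-1}$ independent generic points. Evaluation on $E$ is therefore injective on $\mathcal B_m$ for all $m\le2k-1$. In particular, step 1 finds $\mathcal I$ and the evaluations of $\mathcal J$ and $\mathcal A$.

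*Step 2.* Lemma 4.2(a) gives $\mathcal B_1|_E\subseteq\mathcal L$. Conversely, let $w\in\mathcal L$. For each $h\in\mathcal J$ there is $p_h\in\mathcal A$ with $wh=p_h$ on $E$. The polynomial $p_hh'-p_{h'}h\in\mathcal B_{2k-1}$ vanishes on $E$, so it is zero. Thus $\ell=p_h/h$ does not depend on the nonzero element $h$. Its reduced denominator divides all of $\mathcal J$, so $\ell\in\mathcal B_1$ by Lemma 4.2(b).

A nonzero $h\in\mathcal J$ defined over $\mathbb Q(G)$ vanishes at no observed position. Hence $w=\ell|_E$. We conclude that $y_e=Ts_e$ for one invertible matrix $T$.

*Step 3.* Both conditions in this step concern polynomials in $\mathcal B_2$, so they hold on $E$ exactly when they hold identically. The ideal of the cone of rank-one tensors is generated by quadrics. Thus $T^{-1}\mathfrak gT$ consists of the linear vector fields tangent to this cone, and is the Lie algebra of its linear automorphism group. That group consists of Kronecker products of invertible matrices, composed with permutations of equal modes [18]. Hence $T^{-1}\mathfrak gT$ is the space of Kronecker sums
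$$\sum_n\mathbf I\otimes\cdots\otimes\Phi_n\otimes\cdots\otimes\mathbf I.$$

*Step 4.* With probability one, the chosen element has simple eigenvalues, and all $y_e$ have nonzero coordinates in its eigenbasis. The eigenvectors are the images under $T$ of products of eigenvectors of the $\Phi_n$. They are indexed by an $R_1\times\dots\times R_d$ grid.

In this basis, an off-diagonal entry is nonzero for some element of $\mathfrak g$ exactly when its two indices differ in one grid coordinate. The resulting graph reveals the grid. The neighbors of a base vertex split into $d$ cliques, which together with that vertex form the axes. The coordinates of any vertex are its nearest points on the axes.

Rescale the eigenvectors so that one $y_{e_0}$ has all coordinates equal to one. Then every $y_e$ becomes the array $\bigotimes_nD_na^{(n)}_{i_n}$, with fixed invertible $D_n$, up to an unknown order of the axes.

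Two observed arrays have proportional factors in mode $n$ exactly when their positions share the $n$th index. Different modes induce different partitions of $E$. Otherwise two coordinates, from different modes, would agree in all observed incidence vectors, and $E$ would not be generating. The order of the axes is therefore identified.

*Step 5.* Every index occurs in $E$. Choose a representative $\tilde a^{(n)}_i$ of each recovered line. Then $y_e=\lambda_e\bigotimes_n\tilde a^{(n)}_{i_n}$, where $\lambda$ is a rank-one tensor with nonzero entries.

Express the incidence vector of each position that differs from $e_0$ in one index as an integer combination of observed ones. This takes polynomial time and gives coefficients of polynomial bit length [7]. The corresponding entries of $\lambda$ are Laurent monomials in the known entries and follow by repeated squaring. They fix the scales up to one constant per mode. Since the $s_e$ span $\mathbb C^\Pi$, the linear system for the core has a unique solution.

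All matrices have polynomial size, because $\Pi\le|E|$. Finally, the algorithm uses only the data, so two generic tensors with the same data coincide. By Lemma 2.1(b), $E$ is determining. ∎

**Corollary 4.4.** *Fix $0<\varepsilon<1$ and put $k=\lceil11/\varepsilon\rceil$. Suppose that $R_N\ge1+\varepsilon\Pi$ and $R_1,\dots,R_d\ge k$. On every generating mask with $\Pi^{2k-1}$ positions that pairwise share no index, Algorithm 4.2 completes generic tensors at a cost polynomial in $|E|$, the dimensions and the ranks.*

*Proof.* The left side of (4.1) is at least $(\varepsilon\Pi)^k/k!$, and $\beta_k\le(2^d\Pi)^k/k!^d$. Since $k!\ge(k/\mathrm e)^k$, it suffices that $\varepsilon>2(2\mathrm e/k)^{d-1}$. The right side is at most $4\mathrm e/k<11/k\le\varepsilon$. Moreover, $\beta_{2k-1}\le\Pi^{2k-1}$. ∎

*Discussion.* The simplest case is $Q=\Pi$, which arises when long fibers are subject to no rank constraint of their own. It needs only quadratic forms.

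Theorem 4.3 also applies to random masks. Fix the order, ranks to which the theorem applies, and $\eta>0$, and let $I_1=\dots=I_d=n$. Then $(1+\eta)n\log n$ uniformly random positions determine a generic complex rank-one tensor with probability tending to one. For $d\ge3$ this follows from [4, Theorem 1.1], and for $d=2$ it is the connectivity threshold. The required constant number of disjoint positions is also present with probability tending to one. So Algorithm 4.2 succeeds from asymptotically as few fibers as are needed to meet every slice.

## 5. Entry-wise completion: a conditional lower bound.

We now take $K=R_3=1$ and $R_1=R_2=2$. A *rational algorithm* for a mask is a sequence of operations $+,-,\times,\div$, starting from $1$ and the observed entries, that returns the completion of generic data without dividing by zero. Pivoting and rank tests add nothing, because the branch followed by one generic input is valid for all generic inputs. The model includes exact computation of kernels, ranges and solutions of linear systems. It does not include root extraction or approximation.

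The hypothesis of Shub and Smale [12] states that nonzero multiples of $m!$ cannot be computed from $1$ with $(\log m)^{O(1)}$ additions, subtractions and multiplications. Worst-case hardness of low-rank completion is well known [10], but it does not address generic data. The use below of many roots modulo primes is in the spirit of [9].

**Theorem 5.1.** *There are determining masks $E_n$ with $12n+5$ entries for rank-two matrices of size $(3n+2)\times(3n+2)$ such that, under the Shub–Smale hypothesis, they have no rational algorithms of cost $n^{O(1)}$.*

*Proof. Step 1: the mask.* Write the entries as $[a,b]=\det(a,b)$ with $a,b\in\mathbb C^2$, and name each row and column after its vector. Observe the block with rows $e,f$ and columns $g,h$, and put $c_0=g$. For $l=1,\dots,n$, add rows $a_l,a_l',r_l$ and columns $b_l,b_l',c_l$. Observe

- the block $\{a_l,a_l'\}\times\{b_l,b_l'\}$ and the entries $[a_l,g]$, $[a_l',h]$, $[e,b_l]$, $[f,b_l']$;
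- the entries $u_l=[r_l,c_{l-1}]$, $v_l=[r_l,b_l]$, $w_l=[r_l,c_l]$, $z_l=[f,c_l]$.

Finally, observe $y=[e,c_n]$.

Let $\theta$ consist of the coordinates of $e,f,g,h$, those of all $a_l,a_l',b_l,b_l'$, and all $u_l,v_l,w_l,z_l$. We treat these as indeterminates over $\mathbb Q$ or any $\mathbb F_p$, and solve all equations except the last. By a change of bases, every solution has the given $e,f,g,h$.

Drop the index $l$ in the first group of equations. Its solutions have the form $a+sg$, $a'+s'h$, $b+te$, $b'+t'f$. The entry $[a,b]$ imposes
$$s[g,b]+t[a,e]+st[g,e]=0,$$
and the other three entries of the block impose analogous equations. If one of $s,s',t,t'$ is zero, all are.

Otherwise we obtain a linear system in their four reciprocals, with nonzero right-hand sides. Its matrix has eight nonzero entries, which form a cycle and are algebraically independent over $e,f,g,h$. The determinant is a sum of two distinct signed monomials, and the cofactors in each column are distinct signed monomials. By Cramer's rule there is exactly one solution, and its entries are nonzero.

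The first group thus has exactly two solutions. They are rational functions of bounded degree and give different values $b_l^0,b_l^1$. Since there are finitely many solutions, the eight observed entries are algebraically independent over the variables outside this group. Both solutions are therefore generic over those variables.

For $c=c_{l-1}$ and $b=b_l^0$ or $b_l^1$, the second group gives
$$r_l=\frac{v_lc-u_lb}{[c,b]},\qquad c_l=\frac{w_lf-z_lr_l}{[r_l,f]}.\tag{5.1}$$
The denominators are nonzero because $c\ne0$ and $b$ and $r_l$ are generic. As $u_l,v_l,w_l,z_l$ are new indeterminates, the function $c_l$ determines $r_l$, which determines $(c,b)$. By induction, the choices $\sigma\in\{0,1\}^n$ give distinct vectors $c_n$. These share the value $[f,c_n]=z_n$, so they give distinct values $y^\sigma(\theta)$.

Both maps in (5.1) are fractional-linear in the preceding vector, so degrees grow by a constant per step. Hence $y^\sigma=\varphi_\sigma/\psi_\sigma$, with integer polynomials of degree at most $\kappa n$ for an integer constant $\kappa$. The argument holds in every characteristic. So $\psi_\sigma$, and $\varphi_\sigma\psi_{\sigma'}-\varphi_{\sigma'}\psi_\sigma$ for $\sigma\ne\sigma'$, are nonzero modulo every prime.

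Over $\mathbb C$, for generic $\theta$, the solution that uses the original vectors is a generic matrix. Without the last entry it has exactly $2^n$ completions, all generic by Lemma 2.1(a). The last entry separates them, so $E_n$ is determining.

*Step 2: a polynomial with many roots.* Suppose that there are rational algorithms of polynomial cost. Run one on the data defined by $\theta$, with $y$ an indeterminate. No division by zero occurs, since none occurs at $y=y^\sigma$. For indeterminate $y$ there is no completion. So some $3\times3$ minor of the filled-in matrix is a nonzero rational function. It vanishes at every $y=y^\sigma$.

Carrying numerators and denominators separately gives a nonzero $F\in\mathbb Z[\theta,y]$ with
$$F(\theta,y^\sigma(\theta))=0\qquad\text{for all }\sigma.\tag{5.2}$$
It is computed with $L=n^{O(1)}$ ring operations, so $\deg F\le2^L$.

*Step 3: reduction modulo primes.* Let $p$ be a prime with $4\kappa n\le p\le2^n$, and choose $m=\lfloor p/(4\kappa n)\rfloor$ of the vectors $\sigma$. For uniform $(\theta,y)$ over $\mathbb F_p$, let $A_\sigma$ be the event that $\psi_\sigma(\theta)\ne0$ and $y=y^\sigma(\theta)$. By (5.2), this event implies $F=0$. The Schwartz–Zippel lemma gives
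$$\Pr(A_\sigma)\ge\frac3{4p},\qquad \Pr(A_\sigma\cap A_{\sigma'})\le\frac{2\kappa n}{p^2}.$$
Hence
$$\Pr(F=0)\ge\frac{3m}{4p}-\frac{m^2\kappa n}{p^2}\ge\frac{m}{2p}\ge\frac1{16\kappa n}.$$

Now draw the $O(n)$ coordinates uniformly from the integers in $[1,2^{L+3n}]$. Their residues modulo $p$ are within $O(n4^{-n})$ of uniform in total variation. The integer value of $F$ is zero with probability at most $8^{-n}$. For large $n$, this value is therefore a nonzero multiple of $p$ with probability at least $1/(32\kappa n)$.

With $32\kappa n^2$ independent draws, a given prime is missed with probability at most $\mathrm e^{-n}$. So some choice of draws covers all primes in the range. Multiply its nonzero values, multiply by $(4\kappa n)!$, and square $n$ times. The result is a nonzero multiple of $(2^n)!$, computed from $1$ with $n^{O(1)}$ ring operations. This contradicts the hypothesis. ∎

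## 6. Conclusion.

For generic third-order tensors of fixed ranks satisfying (3.1), the fiber masks that allow an algebraic completion in linear time are exactly those that determine the tensor. Under the rank and mask conditions of Corollary 4.4, an explicit algorithm for any order has a cost that is polynomial in the ranks as well. For single entries, uniqueness does not imply an efficient rational algorithm unless the Shub–Smale hypothesis fails.

We have not settled the ranks between these cases, notably $(R,R,R)$. We have also not studied the effect of noise or tested the algorithms numerically.

## REFERENCES

[1] M. Ashraphijuo, V. Aggarwal, and X. Wang, *Deterministic and probabilistic conditions for finite completability of low-Tucker-rank tensor*, IEEE Trans. Inform. Theory, 65 (2019), pp. 5380–5400.

[2] W. A. de Graaf, M. Harrison, J. Pílniková, and J. Schicho, *A Lie algebra method for rational parametrization of Severi–Brauer surfaces*, J. Algebra, 303 (2006), pp. 514–529.

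[3] L. De Lathauwer, B. De Moor, and J. Vandewalle, *A multilinear singular value decomposition*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1253–1278.

[4] H. Hamaguchi and S. Tanigawa, *Sample complexity of low-rank tensor recovery from uniformly random entries*, arXiv:2408.03504, 2024.

[5] T. Kahle, K. Kubjas, M. Kummer, and Z. Rosen, *The geometry of rank-one tensor completion*, SIAM J. Appl. Algebra Geom., 1 (2017), pp. 200–221.

[6] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and M. Akçakaya, *Tensor completion from regular sub-Nyquist samples*, IEEE Trans. Signal Process., 68 (2020), pp. 1–16.

[7] R. Kannan and A. Bachem, *Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix*, SIAM J. Comput., 8 (1979), pp. 499–507.

[8] F. J. Király, L. Theran, and R. Tomioka, *The algebraic combinatorial approach for low-rank matrix completion*, J. Mach. Learn. Res., 16 (2015), pp. 1391–1436.

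[9] R. J. Lipton, *Straight-line complexity and integer factorization*, in Algorithmic Number Theory, Lecture Notes in Comput. Sci. 877, Springer, 1994, pp. 71–79.

[10] R. Peeters, *Orthogonal representations over finite fields and the chromatic number of graphs*, Combinatorica, 16 (1996), pp. 417–431.

[11] D. L. Pimentel-Alarcón, N. Boston, and R. D. Nowak, *Deterministic conditions for subspace identifiability from incomplete sampling*, in Proc. IEEE ISIT, 2015, pp. 2191–2195.

[12] M. Shub and S. Smale, *On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?"*, Duke Math. J., 81 (1995), pp. 47–54.

[13] A. Singer and M. Cucuringu, *Uniqueness of low-rank matrix completion by rigidity theory*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 1621–1641.

[14] S. S. Sofi and L. De Lathauwer, *Tensor train completion from fiberwise observations along a single mode*, arXiv:2509.18149, 2025.

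[15] M. Sørensen and L. De Lathauwer, *Fiber sampling approach to canonical polyadic decomposition and application to tensor completion*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 888–917.

[16] M. Sørensen, S. Hendrikx, and L. De Lathauwer, *Multilinear singular value decomposition based completion with fibers observed in a single mode*, manuscript.

[17] R. Vidal, Y. Ma, and S. Sastry, *Generalized principal component analysis (GPCA)*, IEEE Trans. Pattern Anal. Mach. Intell., 27 (2005), pp. 1945–1959.

[18] R. Westwick, *Transformations on tensor spaces*, Pacific J. Math., 23 (1967), pp. 613–620.
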